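\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SNR}{\mathtt{SNR}}
\newcommand{\CAS}{\mathtt{CAS}}
\newcommand{\UCB}{\mathtt{UCB}}
\newcommand{\SKUCB}{\mathtt{SK}\text{-}\mathtt{UCB}}
\newcommand{\UEUCBP}{\mathtt{UE}\text{-}\mathtt{UCB}\text{++}}

\begin{document}

\title{Bandits under Additive Gaussian Noise:\\ Short Proofs of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the distributed bandit problem of Mayekar, Scarlett, and Tan, in which each reward is encoded under a power constraint and perturbed by Gaussian noise before it reaches the learner. They showed that the minimax regret with $K$ arms and $T$ rounds is of order $\sqrt{KT/(\SNR\wedge1)}$, up to a factor of $\sqrt{\ln T}$ and an additive term that does not depend on $T$. We give simpler, self-contained proofs of both their lower bound and their upper bound. The lower bound rests on the fact that $\tanh$ is $1$-Lipschitz, which replaces a chain of comparisons through $\chi^2$ divergence, mutual information, and channel capacity. The upper bound rests on one identity for a moving average, which replaces a sequence of exploration sub-phases. Nothing is lost in either statement: the lower bound has explicit constants and requires the power constraint only on average, and the exploration term of the upper bound is halved.
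\end{abstract}

\tableofcontents

\section{Introduction}

In a \emph{stochastic multi-armed bandit}, a learner repeatedly pulls one of $K$ arms and collects a random reward whose law depends on the arm. Its \emph{regret} is the expected amount by which it falls short of always pulling the best arm. When rewards of unit scale are observed exactly, the minimax regret over $T\geq K$ rounds is of order $\sqrt{KT}$ (see \cite{LS}).

In distributed systems, the reward is often seen by a remote \emph{client}, which must report it over a limited link. For noiseless digital links, \cite{HYF} shows that a constant average number of bits per round preserves the order of the regret. Linear bandits are treated in \cite{MHP}, and with one bit per batch in \cite{LMJS}. Mayekar, Scarlett, and Tan \cite{MST} instead consider an additive white Gaussian noise (AWGN) channel with input power $P$ and noise variance $\sigma^2$. With $\SNR\coloneqq P/\sigma^2$, their question is the following.

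\noindent\textbf{Q1} \cite{MST}: \emph{By how much does a given $\SNR$ increase the minimax regret?}

For rewards with second moment at most $B^2$, their answer is a pair of bounds,\footnote{We write $\wedge$ for minimum and $\vee$ for maximum, $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $[n]$ for $\{1,\dots,n\}$.}
\begin{equation}\label{e:known}
\Omega\left(\sqrt{\frac{KT}{\SNR\wedge1}}+KB\right)
\quad\text{and}\quad
O\left(\sqrt{\frac{KT\ln T}{\SNR\wedge1}}+KB+\frac{KB\log B}{\SNR\wedge1}\right),
\end{equation}
the first of which holds once $T$ is at least a constant multiple of $K/(\SNR\wedge1)$.

Their lower bound passes from KL divergence to $\chi^2$ divergence, and then back to KL divergence by a reverse inequality. It identifies the result as a mutual information, which it bounds by data processing and the capacity formula. Related lower bounds for estimation \cite{ACST,BO} and over-the-air optimization \cite{JMT} also go through mutual information. Their upper bound uses an algorithm, $\UEUCBP$, that explores in sub-phases with recursively defined scaling factors. We know of no other proof of \eqref{e:known}, and we ask:

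\noindent\textbf{Q2:} \emph{Can both bounds be obtained from direct second-moment calculations?}

\subsection{Our Contributions}

We answer \textbf{Q2} affirmatively, with one calculation for each bound.

For the lower bound (Theorem \ref{t:lb}), suppose that the reward $X$ is a uniform sign. Every encoder then has the form $a+bX$. If $Z$ is the channel noise, the posterior mean of $X$ is $G=\tanh((b^2X+bZ)/\sigma^2)$, and biasing $X$ to have mean $\Delta$ multiplies the likelihood of the output by $1+\Delta G$. All that we need to know about the channel is
\[
\E[G^2]=\E[XG]=\E\left[X\left(\tanh\frac{b^2X+bZ}{\sigma^2}-\tanh\frac{bZ}{\sigma^2}\right)\right]\leq\frac{\E[b^2]}{\sigma^2}\leq\SNR .
\]
We sum over all $K$ choices of the biased arm, so that each round is counted exactly once. As a result, we never need to track how the pulls or the power are divided among the arms.

For the upper bound (Theorem \ref{t:ub}), the learner keeps a moving average of the decoded rewards of each arm, giving the newest one weight $\SNR/(1+\SNR)$. A one-line induction bounds its mean squared error after $n$ pulls by $1+B^2(1+\SNR)^{-n}$. The scaling factors are thus available in closed form, and there are no sub-phases. This is the more modest of the two simplifications, since we keep the encoder and the two-phase design of \cite{MST}.

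The ingredients have earlier sources. Rewards in $\{\pm1\}$ and the instances for the $KB$ term are used in \cite{MST}. Averaging over $K$ perturbations of a symmetric instance is the argument of Auer, Cesa-Bianchi, Freund, and Schapire \cite{ACFS}. Writing the score of a channel output as a posterior mean is classical, and is central to \cite{BHO,BO}. Two-point encoders for Bernoulli samples are analyzed in \cite{LBO}, and the $\tanh$ formula and its second moment are standard for the binary-input Gaussian channel \cite{GSV}. The moving average is the feedback scheme of Schalkwijk and Kailath \cite{SK,Sch}, applied to fresh samples in place of a fixed message. Our contribution is to combine these into a short proof of \eqref{e:known}.

\section{Setup and Preliminaries}

We use the model of \cite{MST}, with $K\geq2$ and $B\geq1$. Throughout, let
\[
\rho\coloneqq\SNR\wedge1 .
\]
Since $2^x\leq1+x$ on $[0,1]$ by convexity, we have
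\begin{equation}\label{e:chord}
1+\SNR\geq2^{\rho}.
\end{equation}

\paragraph{The Bandit Game over an AWGN Channel:}
Let $U$ be a random seed that carries any randomization used by the scheme, and let $H_t\coloneqq(U,A_1,Y_1,\dots,A_t,Y_t)$ be the history. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item The learner computes an arm $A_t\in[K]$ and side information $S_t$ from $H_{t-1}$, and passes both to the client without error.
\item The client observes the reward $X_{t,A_t}$ and transmits a real number $C_t(X_{t,A_t},S_t)$, subject to
\begin{equation}\label{e:power}
\E\big[C_t(X_{t,A_t},S_t)^2\big]\leq P .
\end{equation}
\item The learner receives $Y_t=C_t(X_{t,A_t},S_t)+Z_t$, where $Z_t\sim\mathcal N(0,\sigma^2)$.
\end{enumerate}
The seed, the rewards $X_{t,k}$, and the noise variables $Z_t$ are mutually independent. The expectation in \eqref{e:power} is over all of them.

\paragraph{Reward Distributions:}
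A random variable $W$ is \emph{subgaussian with variance factor} $\eta$ if $\E[e^{\lambda W}]\leq e^{\lambda^2\eta/2}$ for all $\lambda\in\R$. The rewards of arm $k$ have a common law with mean $\mu_k$. The class $\cE$ consists of the instances in which, for every $k$, the variable $X_{1,k}-\mu_k$ is subgaussian with variance factor $1$ and $\E[X_{1,k}^2]\leq B^2$. In particular, $|\mu_k|\leq B$.

\paragraph{Regret:}
With $\mu^*\coloneqq\max_k\mu_k$, the regret of a scheme on an instance $\nu$ and the minimax regret are
\[
R_T(\nu)\coloneqq\E\left[\sum_{t=1}^T(\mu^*-\mu_{A_t})\right]
\quad\text{and}\quad
R_T^*(\SNR)\coloneqq\inf\,\sup_{\nu\in\cE}R_T(\nu).
\]
The infimum is over all schemes (a learner together with encoders) that satisfy \eqref{e:power} in every round on every instance in $\cE$. Each round contributes at most $2B$ to the regret.

\paragraph{Standard Tools:}
We use the following textbook facts \cite{BLM}.
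\begin{itemize}
\item A subgaussian variable with variance factor $\eta$ has mean zero and variance at most $\eta$, and variance factors add under independent sums. The average of $n$ independent copies exceeds $w\geq0$ in absolute value with probability at most $2e^{-nw^2/(2\eta)}$.
\item (Hoeffding's lemma.) If $X\in[-1,1]$, then $X-\E[X]$ is subgaussian with variance factor $1$.
\item (Pinsker's inequality.) For every event $F$, we have $|\PP(F)-\mathbb Q(F)|\leq\sqrt{D(\PP\|\mathbb Q)/2}$, where $D(\PP\|\mathbb Q)\coloneqq\E_{\PP}[\ln(\mathrm d\PP/\mathrm d\mathbb Q)]$.
\end{itemize}

\paragraph{The $\UCB$ Algorithm:}
The upper confidence bound algorithm \cite{ACF} with parameter $\eta$ first pulls each arm once. Afterwards, it assigns to an arm with $n$ observations the index given by their average plus $w_n\coloneqq\sqrt{4\eta\ln T/n}$. It pulls an arm of largest index, breaking ties in a fixed order. The following guarantee is standard \cite[Chapter 7]{LS}; we include the usual proof in Appendix \ref{s:ucb}.

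\begin{lem}\label{l:ucb}
Suppose that each pull of arm $k$ returns a fresh sample from a fixed law with mean $\mu_k\in[-B,B]$, and that the centered sample is subgaussian with variance factor $\eta$. Then the regret of $\UCB$ with parameter $\eta$ over at most $T$ rounds is at most $8\sqrt{\eta KT\ln T}+6KB$.
\end{lem}

\section{An Elementary Lower Bound}

We first state the bound in terms of $\rho$.

\begin{thm}\label{t:lb}
For all $T\geq K$,
\[
R_T^*(\SNR)\geq\frac1{12}\left(\sqrt{\frac{KT}{\rho}}\wedge T\right)
\quad\text{and}\quad
R_T^*(\SNR)\geq(K-1)B .
\]
\end{thm}

For each inequality, we start from $K$ identical arms, improve one of them, and average over which one was improved. The proof is in Appendix \ref{s:lb}. The next corollary gives \cite[Theorem 3.1]{MST} with its universal constants equal to $c_1=1/19$ and $c_2=1$.

\begin{cor}\label{c:lb}
Let $\kappa\coloneqq\frac12\log(1+\SNR)\wedge1$. For all $T\geq K/\kappa$,
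\[
R_T^*(\SNR)\geq\frac1{19}\left(\sqrt{\frac{KT}{\kappa}}+KB\right).
\]
\end{cor}

\begin{proof}
By \eqref{e:chord} and $\ln(1+x)\leq x$, we have $\rho/2\leq\kappa\leq\rho$. Hence $T\geq K/\rho\geq K$, and so $\sqrt{KT/\rho}\leq T$. Since $12\sqrt2<17$, Theorem \ref{t:lb} gives $\sqrt{KT/\kappa}\leq17R_T^*(\SNR)$ and $KB\leq2R_T^*(\SNR)$. Adding these proves the claim.
\end{proof}

\begin{rem}
The proof in \cite[Lemma B.1]{MST} conditions on the history and then takes a supremum over encoders of power at most $P$. That step treats \eqref{e:power} as holding given the history, whereas $\UEUCBP$ and our algorithm satisfy it only after averaging over the history. Our proof uses \eqref{e:power} only in this averaged form, so the lower and upper bounds apply to the same class of schemes.
\end{rem}

\section{A Bandit Algorithm over an AWGN Channel}

\subsection{The Encoding Algorithm: $\CAS$}

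We use the \emph{centered amplitude scaling} ($\CAS$) encoder of \cite{MST}. Given a center $S$ and a deterministic scale $\theta>0$, the client encodes a reward $X$ as $\theta(X-S)$. From the output $Y=\theta(X-S)+Z$, the learner forms the decoded reward
\begin{equation}\label{e:decode}
\tilde X\coloneqq S+\frac Y\theta=X+\frac Z\theta .
\end{equation}
The center cancels in \eqref{e:decode}, so it affects only the power.

\begin{lem}\label{l:cas}
Let $X$ be a reward with mean $\mu$, let $X$, $Z$, and $S$ be independent, and suppose that $\E[(S-\mu)^2]\leq v$. If $\theta^2=P/(1+v)$, then $\E[\theta^2(X-S)^2]\leq P$. Moreover, $\tilde X-\mu$ is independent of $S$ and subgaussian with variance factor $1+(1+v)/\SNR$.
\end{lem}

\begin{proof}
By independence, $\E[(X-S)^2]=\E[(X-\mu)^2]+\E[(S-\mu)^2]\leq1+v$. The second claim follows from \eqref{e:decode} and $\sigma^2/\theta^2=(1+v)/\SNR$.
\end{proof}

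\subsection{Warm-up: Centering a single arm}

Fix an arm with mean $\mu$, and define for $n\geq0$
\begin{equation}\label{e:schedule}
v_n\coloneqq1+\frac{B^2}{(1+\SNR)^n}
\quad\text{and}\quad
\theta_n\coloneqq\sqrt{\frac{P}{1+v_n}} .
\end{equation}
Start from $m_0=0$. In step $n=0,1,\dots$, pull the arm, apply $\CAS$ with center $m_n$ and scale $\theta_n$, and use the decoded reward $\tilde X_n$ to set
\[
m_{n+1}\coloneqq\frac{m_n+\SNR\cdot\tilde X_n}{1+\SNR}.
\]

\begin{lem}\label{l:center}
For every $n\geq0$, we have $\E[(m_n-\mu)^2]\leq v_n$, and step $n$ satisfies \eqref{e:power}.
\end{lem}

\begin{proof}
The error bound holds for $n=0$ because $\mu^2\leq B^2$. If it holds for $n$, then Lemma \ref{l:cas} shows that step $n$ satisfies \eqref{e:power} and that
\[
\E[(m_{n+1}-\mu)^2]\leq\frac{v_n+\SNR^2\left(1+\frac{1+v_n}{\SNR}\right)}{(1+\SNR)^2}=\frac{v_n+\SNR}{1+\SNR}=v_{n+1}.\qedhere
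\]
\end{proof}

\subsection{$\SKUCB$ bandit algorithm}

Algorithm \ref{a:sk}, which we name after Schalkwijk and Kailath, has two phases. It stops after round $T$, whichever phase it is in.

\paragraph{Phase 1:} The learner runs $L\coloneqq\lfloor2\log B/\rho\rfloor$ steps of the warm-up procedure on each arm.

\paragraph{Phase 2:} The learner freezes the centers and runs $\UCB$ on the decoded rewards. The indices use only observations from this phase.

\begin{algorithm}[ht]
\caption{$\SKUCB$ with $\CAS$ encoding}\label{a:sk}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} $L=\lfloor2\log B/\rho\rfloor$, $v_n$ and $\theta_n$ from \eqref{e:schedule}, $\eta=1+(1+v_L)/\SNR$
\Statex \textbf{Phase 1}
\For{$k\in[K]$}
  \State $\hat\mu_k\gets0$
  \For{$n=0,\dots,L-1$}
    \State \textbf{Learner:} request arm $k$ with center $\hat\mu_k$
    \State \textbf{Client:} send the reward using $\CAS$ with scale $\theta_n$
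    \State \textbf{Learner:} decode $\tilde X$ and set $\hat\mu_k\gets(\hat\mu_k+\SNR\cdot\tilde X)/(1+\SNR)$
  \EndFor
\EndFor
\Statex \textbf{Phase 2}
\For{$t=KL+1,\dots,T$}
  \State \textbf{Learner:} choose $A_t$ by $\UCB$ with parameter $\eta$, and request it with center $\hat\mu_{A_t}$
  \State \textbf{Client:} send the reward using $\CAS$ with scale $\theta_L$
  \State \textbf{Learner:} pass the decoded reward to $\UCB$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t:ub}
On every instance $\nu\in\cE$, Algorithm \ref{a:sk} satisfies \eqref{e:power} in every round, and
\[
R_T(\nu)\leq\frac{4KB\log B}{\SNR\wedge1}+6KB+8\sqrt{\frac4{\SNR}+1}\cdot\sqrt{KT\ln T}.
\]
\end{thm}

This is the bound of \cite[Theorem 4.3]{MST} with $4$ in place of $8$ in the first term, and without integrality assumptions on $1/\SNR$ or $\log B$. Like $\UEUCBP$, the scheme is deterministic and uses one real number of side information per round. The proof is in Appendix \ref{s:ub}, where we also recover the guarantee for $\UEUCBP$ itself.

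\begin{rem}
The proof works for any integer $L\geq0$ with $v_L\leq3$, and gives $2KBL$ as the first term. For instance, one may take $L=\lceil\log B/(\frac12\log(1+\SNR))\rceil$, which is the number of channel uses needed to send $\log B$ bits at capacity.
\end{rem}

\section{Concluding Remarks}

The channel enters each proof through one second moment: that of the posterior mean of a random sign in the lower bound, and that of the error of a moving average in the upper bound. We have not closed the gap between the additive terms in \eqref{e:known}, which is posed as an open problem in \cite{MST}.

\appendix

\section{Proof of Theorem \ref{t:ub} (Regret Bound of $\SKUCB$)}\label{s:ub}

Phase 1 satisfies \eqref{e:power} by Lemma \ref{l:center}, and its regret is at most $2B\cdot KL\leq4KB\log B/\rho$. By the same lemma, the frozen centers satisfy $\E[(\hat\mu_k-\mu_k)^2]\leq v_L$. Moreover, \eqref{e:chord} gives $(1+\SNR)^L\geq2^{\rho L}\geq2^{2\log B-1}=B^2/2$, so $v_L\leq3$.

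In Phase 2, $\UCB$ observes $X_{t,A_t}+Z_t/\theta_L$ by \eqref{e:decode}. Thus $A_t$ is a function of the rewards and noise in the earlier rounds of Phase 2, and it is independent of $(X_{t,k},\hat\mu_k)$ for each $k$. Lemma \ref{l:cas} therefore gives
\[
\E\big[\theta_L^2(X_{t,A_t}-\hat\mu_{A_t})^2\big]=\sum_{k=1}^K\PP(A_t=k)\,\E\big[\theta_L^2(X_{t,k}-\hat\mu_k)^2\big]\leq P .
\]
It also shows that the decoded rewards meet the hypothesis of Lemma \ref{l:ucb} with $\eta=1+(1+v_L)/\SNR\leq1+4/\SNR$. Adding the bound of that lemma to the regret of Phase 1 proves the theorem. \qed

\begin{rem}
The same argument covers $\UEUCBP$, with its $\UCB$ indices computed from Phase 2 alone and under the integrality conventions of \cite{MST}. That algorithm has $L=2\log B$ sub-phases of $\tau=2/\rho$ pulls per arm. Sub-phase $\ell$ uses the scale $\sqrt P/B_\ell$, and the average of its decoded rewards becomes the next center. The first center is $0$ and $B_1=B$, so the first sub-phase satisfies \eqref{e:power}. By \eqref{e:decode}, the center formed in sub-phase $\ell$ has mean squared error at most $(1+B_\ell^2/\SNR)/\tau$, which is $B_{\ell+1}^2-1$ by the definition of $B_{\ell+1}$. Hence Lemma \ref{l:cas} applies to the later sub-phases. Since $B_{\ell+1}^2-3\leq(B_\ell^2-3)/2$, we get $B_{L+1}^2\leq3+2^{-L}B^2=4$, and the analysis of Phase 2 applies with $B_{L+1}^2-1$ in place of $v_L$. Phase 1 now costs at most $2B\cdot KL\tau=8KB\log B/\rho$, which gives \cite[Theorem 4.3]{MST} as stated.
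\end{rem}

\section{Proof of Theorem \ref{t:lb} (Lower Bound)}\label{s:lb}

Fix a scheme that satisfies \eqref{e:power}.

\paragraph{The first inequality:}
Let $\Delta\coloneqq\frac12\wedge\sqrt{K/(8\rho T)}$. Consider instances $\nu_0,\nu_1,\dots,\nu_K$ with rewards in $\{\pm1\}$. All means are $0$, except that arm $j$ has mean $\Delta$ in $\nu_j$ for $j\in[K]$. These instances lie in $\cE$ by Hoeffding's lemma. Write $\PP_j$ for the law of $H_T$ under $\nu_j$ and $\E_0$ for expectation under $\nu_0$, and let $X_t\coloneqq X_{t,A_t}$.

Every function on $\{\pm1\}$ is affine, so $C_t(X_t,S_t)=a_t+b_tX_t$, where $a_t$ and $b_t$ are functions of $H_{t-1}$. Under $\nu_0$ the arms are identical, so $X_t$ is a uniform sign independent of $(H_{t-1},Z_t)$. In particular, \eqref{e:power} reads $\E_0[a_t^2+b_t^2]\leq P$.

Let $f_t^\pm$ be the density of $\mathcal N(a_t\pm b_t,\sigma^2)$. By Bayes' rule,
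\[
G_t\coloneqq\E_0[X_t\mid H_t]=\frac{f_t^+(Y_t)-f_t^-(Y_t)}{f_t^+(Y_t)+f_t^-(Y_t)}=\tanh\frac{b_t(Y_t-a_t)}{\sigma^2}=\tanh\frac{b_t^2X_t+b_tZ_t}{\sigma^2}.
\]
The tower property gives $\E_0[G_t]=0$ and $\E_0[G_t^2]=\E_0[X_tG_t]$. Since $X_t$ has mean zero and is independent of $b_tZ_t$, and $\tanh$ is $1$-Lipschitz,
\[
\E_0[G_t^2]=\E_0\left[X_t\left(G_t-\tanh\frac{b_tZ_t}{\sigma^2}\right)\right]\leq\frac{\E_0[b_t^2]}{\sigma^2}\leq\SNR .
\]
Together with $|G_t|\leq1$, this shows that $\E_0[G_t^2]\leq\rho$.

Given $H_{t-1}$, if the pulled arm has mean $\mu$, then $Y_t$ has density $\frac12(f_t^++f_t^-)+\frac\mu2(f_t^+-f_t^-)$. The seed has the same law in every instance, and $A_t$ is a function of $H_{t-1}$. Hence
\[
\frac{\mathrm d\PP_j}{\mathrm d\PP_0}=\prod_{t:\,A_t=j}(1+\Delta G_t),\qquad j\in[K].
\]
Each round appears in exactly one of these $K$ products. Using\footnote{The function $x^2-x+\ln(1+x)$ vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-\frac12$.} $-\ln(1+x)\leq-x+x^2$ for $x\geq-\frac12$, we obtain
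\[
\sum_{j=1}^KD(\PP_0\|\PP_j)=\sum_{t=1}^T\E_0[-\ln(1+\Delta G_t)]\leq\Delta^2\rho T\leq\frac K8 .
\]
By Pinsker's inequality and the concavity of the square root, in every round $t$,
\[
\frac1K\sum_{j=1}^K\PP_j(A_t=j)\leq\frac1K\sum_{j=1}^K\PP_0(A_t=j)+\sqrt{\frac1{2K}\sum_{j=1}^KD(\PP_0\|\PP_j)}\leq\frac1K+\frac14\leq\frac34 .
\]
Since $R_T(\nu_j)=\Delta\sum_{t}\PP_j(A_t\neq j)$, it follows that
\[
\frac1K\sum_{j=1}^KR_T(\nu_j)\geq\frac{\Delta T}4=\frac T8\wedge\sqrt{\frac{KT}{128\rho}}\geq\frac1{12}\left(T\wedge\sqrt{\frac{KT}\rho}\right).
\]

\paragraph{The second inequality:}
Let every arm always pay $-B$ in the instance $\nu_0'$, and obtain $\nu_j'$ by letting arm $j$ always pay $B$. These instances also lie in $\cE$. Run the scheme on all of them with the same seed and noise. The runs on $\nu_j'$ and $\nu_0'$ make the same pulls up to and including the first pull of arm $j$. The run on $\nu_0'$ leaves at least $K-t$ arms untouched in its first $t$ rounds, and for each such arm $j$, the run on $\nu_j'$ loses $2B$ in round $t$. Since $T\geq K$,
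\[
\frac1K\sum_{j=1}^KR_T(\nu_j')\geq\frac{2B}K\sum_{t=1}^K(K-t)=(K-1)B .
\]
The worst-case regret is at least each of these two averages, which proves the theorem. \qed

\section{Proof of Lemma \ref{l:ucb} (Regret Bound of $\UCB$)}\label{s:ucb}

Draw $T$ samples for each arm in advance, and reveal the $n$th one at the $n$th pull of that arm. This does not change the law of the game. Let $F$ be the event that, for all $k\in[K]$ and $n\in[T]$, the average of the first $n$ samples of arm $k$ is within $w_n$ of $\mu_k$. A union bound gives $\PP(F^c)\leq KT\cdot2T^{-2}$, so $F^c$ contributes at most $2BT\cdot2K/T=4KB$ to the regret. The first pulls of the arms contribute at most $2KB$.

On $F$, the index of an optimal arm is always at least $\mu^*$. If arm $k$ is chosen when it has $n\geq1$ observations, its index therefore lies between $\mu^*$ and $\mu_k+2w_n$, so this pull costs at most $2w_n$. Let $N_k$ be the total number of pulls of arm $k$. By $\sum_{n\leq N}n^{-1/2}\leq2\sqrt N$ and the Cauchy--Schwarz inequality, these pulls cost at most
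\[
\sum_{k=1}^K\sum_{n=1}^{N_k}2w_n\leq8\sqrt{\eta\ln T}\sum_{k=1}^K\sqrt{N_k}\leq8\sqrt{\eta KT\ln T}.
\]
Adding the three contributions proves the lemma. \qed

\end{document}
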